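# A SHORT PROOF OF THE BIAS AND VARIANCE EXPANSIONS FOR INVERSE AND RECIPROCAL INVERSE GAUSSIAN KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note derives the bias and variance of the inverse Gaussian and reciprocal inverse Gaussian kernel estimators of Scaillet (2004) from one elementary identity. The identity combines a change of variable with the error formula for linear interpolation. It uses no moment of either kernel and no normal approximation, and the density need only be twice continuously differentiable near the points of estimation. The original constant for the boundary variance of the reciprocal inverse Gaussian estimator is in general wrong when the density is positive at the origin, and we give the right one. Under the original smoothness assumptions we also prove the mean integrated squared error expansions for densities vanishing at the origin, on bounded intervals in the inverse Gaussian case. Both restrictions are necessary.

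**Key words:** Asymmetric kernel, Inverse Gaussian kernel, Reciprocal inverse Gaussian kernel, Linear interpolation, Density estimation.

**JEL Classification:** C13, C14. **MSC 2020:** 62G07, 62G20.

## 1 Introduction

This note deals with two kernel estimators of a density $f$ on $[0,\infty)$. Following the work of CHEN (2000) on gamma kernels, SCAILLET (2004) introduced the inverse Gaussian (IG) and reciprocal inverse Gaussian (RIG) kernels. His main results, Propositions 1 and 2, give the bias and variance of the resulting estimators.

The original argument uses the means and variances of the IG and RIG laws, rewrites each squared kernel through another law of the same family, and makes four Taylor expansions. The remainders are stated without bounds. Bounding them takes further work, since two of the expanded functions may be singular at the origin and the point of estimation may move towards it. HOFFMANN and JONES (2015) recover the interior formulae by replacing each kernel with its normal limit and expanding $f$ in a power series. BELZILE, DESGAGNÉ, GENEST and OUIMET (2022) obtain the variance of a multivariate IG estimator through a local limit theorem.

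Here we observe that integrating a function against the IG kernel amounts to averaging chords of that function. The gap between a function and its chord is known exactly, so the expansion arrives together with its remainder. The same identity serves for both kernels and for their squares.

The change of variable is classical. It is the Cauchy–Schlömilch transformation (see AMDEBERHAN et al. (2010)), and it underlies the chi-square property of SHUSTER (1968). The pairing of its two roots, with the weights used below, is the simulation method of MICHAEL, SCHUCANY and HAAS (1976). CHOI, DU and SONG (2021) use the transformation for quadrature, and KAKIZAWA (2018) builds generalised IG and RIG kernels from symmetric densities by a related transformation. What we add is to read the pairing as linear interpolation and to apply it to the first and second moments alike.

Section 2 states the results and points out where the original statements need correction. Section 3 concludes. The proofs are in the appendix.

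## 2 IG and RIG kernel estimators

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,\infty)$, let $\phi$ be the standard normal density, and let the bandwidth $b=b_n$ tend to zero. For $x>0$ and $u>0$, the kernels of SCAILLET (2004) can be written as

$$K_{IG}(u)=\frac{1}{\sqrt{bu^3}}\,\phi\Big(\frac{u-x}{x\sqrt{bu}}\Big),\qquad K_{RIG}(u)=\frac{1}{\sqrt{bu}}\,\phi\Big(\frac{u-x+b}{\sqrt{bu}}\Big).$$

For either kernel $K$ the estimator is $\hat f(x)=n^{-1}\sum_{i=1}^n K(X_i)$. Hence

$$E[\hat f(x)]=\int Kf,\qquad n\,\mathrm{Var}[\hat f(x)]=\int K^2f-\Big(\int Kf\Big)^2 .$$

The original assumption is:

**(S)** $f$ is twice continuously differentiable on $[0,\infty)$, and $\int_0^\infty (x^3f''(x))^2dx<\infty$.

For the bias and variance we only need:

**(L)** $I\subset[0,\infty)$ is a compact interval, possibly a single point, and $f$ is twice continuously differentiable on a neighbourhood of $I$ in $[0,\infty)$.

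Clearly (S) implies (L) for every $I$. In Propositions 1 and 2 the point $x>0$ belongs to $I$ and may depend on $n$. The remainders in Proposition 1 and Proposition 2 i) are uniform in $x$.

**Proposition 1 (Bias)**

*Under (L),*

$$\mathrm{Bias}\{\hat f_{IG}(x)\}=\tfrac12x^3f''(x)\,b+o(b),$$

*and, for $x>b$,*

$$\mathrm{Bias}\{\hat f_{RIG}(x)\}=\tfrac12xf''(x)\,b+o(b).$$

The condition $x>b$ says that the parameter $1/(x-b)$ of the RIG law is positive. It holds for large $n$ at every fixed $x>0$.

**Proposition 2 (Variance)**

*Assume (L).*

*i) We have*

$$\mathrm{Var}[\hat f_{IG}(x)]=\frac{1}{2\sqrt\pi}\,n^{-1}b^{-1/2}x^{-3/2}f(x)+O\big(n^{-1}(1+b^{1/2}x^{-1/2})\big),$$

*and, for $x\ge 2b$,*

$$\mathrm{Var}[\hat f_{RIG}(x)]=\frac{1}{2\sqrt\pi}\,n^{-1}b^{-1/2}x^{-1/2}f(x)+O\big(n^{-1}(1+b^{1/2}x^{-3/2})\big).$$

*ii) If $x/b\to\kappa\in(0,\infty)$, then*

$$\mathrm{Var}[\hat f_{IG}(x)]=\frac{1}{2\sqrt\pi}\,n^{-1}b^{-2}\kappa^{-3/2}f(x)+o(n^{-1}b^{-2}),$$

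*and, for $\kappa\neq1$,*

$$\mathrm{Var}[\hat f_{RIG}(x)]=n^{-1}b^{-1}V(\kappa)f(x)+o(n^{-1}b^{-1}),\qquad V(\kappa)=\frac1{2\pi}\int_0^\infty e^{-(t-\kappa+1)^2/t}\,\frac{dt}{t}.$$

*For $\kappa=1$, $nb\,\mathrm{Var}[\hat f_{RIG}(x)]$ tends to zero if $f(0)=0$, and to infinity if $f(0)>0$.*

At a fixed $x>0$, part i) sharpens the original remainder $o(n^{-1}b^{-1/2})$ to $O(n^{-1})$. If $x$ moves with $x/b\to\infty$, the IG remainder is still $o(n^{-1}b^{-1/2})$. The RIG remainder is then $o(n^{-1}b^{-1/2}x^{-1/2})$, and it is $o(n^{-1}b^{-1/2})$ when $x/b^{2/3}\to\infty$. A remark in the appendix shows that this last condition is needed if $f(0)>0$ and can be dropped if $f(0)=0$.

In part ii), SCAILLET (2004) has $(\kappa^{-1/2}+\frac7{16}\kappa^{-3/2})/(2\sqrt\pi)$ in place of $V(\kappa)$. If $f(0)=0$ the two statements coincide, since both say that the variance is $o(n^{-1}b^{-1})$. If $f(0)>0$ the original statement is false in general. For example, take $f(u)=e^{-u}$ and $x=b$. Then $K_{RIG}^2(u)=e^{-u/b}/(2\pi bu)$, so the variance is infinite. The same remark shows that the coefficient $7/16$ belongs to the regime $x/b\to\infty$.

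We turn to the mean integrated squared error (MISE), whose optimal values are given without a full proof in the original paper.

**Proposition 3 (MISE)**

*Assume (S), and let $0<L<\infty$.*

*i) If $f(0)=0$, then, up to terms $o(b^2+n^{-1}b^{-1/2})$,*

$$E\int_0^L(\hat f_{IG}-f)^2=\frac{b^2}{4}\int_0^L(x^3f''(x))^2dx+\frac{n^{-1}b^{-1/2}}{2\sqrt\pi}\int_0^Lx^{-3/2}f(x)\,dx,$$

$$E\int_0^\infty(\hat f_{RIG}-f)^2=\frac{b^2}{4}\int_0^\infty(xf''(x))^2dx+\frac{n^{-1}b^{-1/2}}{2\sqrt\pi}\int_0^\infty x^{-1/2}f(x)\,dx.$$

*ii) Whatever the value of $f(0)$, $\int_0^\infty(\hat f_{IG}-f)^2=\infty$ almost surely. If $f(0)>0$ and $n$ is large, the MISE of $\hat f_{IG}$ on $[0,L]$ is infinite, and the MISE of $\hat f_{RIG}$ is at least a positive constant times $n^{-2/3}$.*

For $A,B>0$, the function $\frac14Ab^2+Bn^{-1}b^{-1/2}$ has minimum $\frac54A^{1/5}B^{4/5}n^{-4/5}$, reached at $b=(B/A)^{2/5}n^{-2/5}$. This gives the original optimal bandwidths and the rate $n^{-4/5}$, both pointwise and, within the limits of part i), globally. The boundary difficulties of these estimators were pointed out by IGARASHI and KAKIZAWA (2014), who modify the kernels to remove them. We claim no priority for part ii), which is included to show that the restrictions in part i) are necessary.

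## 3 Concluding remarks

One interpolation identity gives both biases, both interior variances and the IG boundary variance, under local smoothness alone. The IG boundary case needs no separate argument because its shape parameter $bx$ stays small near the origin. The RIG shape parameter is $b/(x-b)$, which does not tend to zero when $x/b\to\kappa$. This is why the RIG boundary constant is an integral that a second-order expansion does not recover.

## APPENDIX

Throughout, $C$ denotes a positive constant that does not depend on $x$, $b$ or $n$.

**Lemma (Chord identity)**

*Let $\varepsilon>0$, let $\psi$ be $\phi$ or $\phi^2$, and let $G\ge0$ be twice continuously differentiable on $(0,\infty)$. For real $z$, let $t_z>0$ solve $z=(t-1)/\sqrt{\varepsilon t}$, so that*

$$t_z+1/t_z=2+\varepsilon z^2. \tag{1}$$

*Then there are points $\tau_z$ between $t_z$ and $1/t_z$ such that*

$$\int_0^\infty\frac{G(t)}{\sqrt{\varepsilon t^3}}\,\psi\Big(\frac{t-1}{\sqrt{\varepsilon t}}\Big)dt=G(1)\int_{\mathbb R}\psi(z)\,dz+\frac\varepsilon2\int_{\mathbb R}z^2\psi(z)\,G''(\tau_z)\,dz. \tag{2}$$

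*Proof.* The map $t\mapsto z$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$, with $dz/dt=(1+t)/(2\sqrt{\varepsilon t^3})$. Changing $z$ into $-z$ changes $t$ into $1/t$, and $\psi$ is even. With $t=t_z$, the left side of (2) therefore equals

$$\int_{\mathbb R}\frac{2G(t)}{1+t}\,\psi(z)\,dz=\int_{\mathbb R}\frac{G(t)+tG(1/t)}{1+t}\,\psi(z)\,dz.$$

The last fraction is the height at $1$ of the chord of $G$ between $1/t$ and $t$. By the error formula for linear interpolation, it equals

$$G(1)+\tfrac12(t-1)(1-1/t)\,G''(\tau_z)=G(1)+\tfrac12\varepsilon z^2G''(\tau_z).$$

In particular $z^2G''(\tau_z)$ is continuous in $z$, and integration gives (2). ∎

**Common form of the kernels.** Put

$$(c,\varepsilon,q)=(x,\;bx,\;0)\ \text{ for IG},\qquad (c,\varepsilon,q)=\Big(x-b,\;\frac{b}{x-b},\;1\Big)\ \text{ for RIG}.$$

When $c>0$, both kernels satisfy

$$c\,K(ct)=\frac{t^q}{\sqrt{\varepsilon t^3}}\,\phi\Big(\frac{t-1}{\sqrt{\varepsilon t}}\Big). \tag{3}$$

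**Localisation.** Since $x$ is bounded and $\phi(z)\le C|z|^{-5}$, we have $K(u)\le Cb^2u^{1+q}|u-c|^{-5}$, whatever the sign of $c$. So $K=O(b^2)$ uniformly outside any fixed neighbourhood of $I$. As $f$ is integrable, multiplying it by a smooth cutoff with values in $[0,1]$, equal to one near $I$, changes $\int Kf$ and $\int K^2f$ by $O(b^2)$. In the next two proofs we may thus take $f$ non-negative, compactly supported and twice continuously differentiable on $[0,\infty)$.

### Proof of Proposition 1

Let $g(u)=u^qf(u)$. By (3), the Lemma with $\psi=\phi$ and $G(t)=t^qf(ct)=c^{-q}g(ct)$ gives

$$\int Kf=f(c)+\tfrac12\,\varepsilon c^{2-q}\int_{\mathbb R}z^2\phi(z)\,g''(c\tau_z)\,dz. \tag{4}$$

Since $c\varepsilon\le Cb$, equation (1) yields

$$(c\tau_z-c)^2\le c^2(t_z-1/t_z)^2=c\varepsilon z^2(4c+c\varepsilon z^2)\le C(bz^2+b^2z^4).$$

Also $|c-x|\le b$, and $g''$ is bounded and uniformly continuous. By dominated convergence, the integral on the right of (4) is $g''(x)+o(1)$, uniformly in $x$.

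*1) IG kernel.* Here $g=f$, $c=x$ and $\varepsilon c^2=bx^3$, which is the first statement.

*2) RIG kernel.* Here $\varepsilon c=b$, $g''(x)=2f'(x)+xf''(x)$ and $f(c)=f(x)-bf'(x)+O(b^2)$. The terms in $f'(x)$ cancel, and the second statement follows. ∎

### Proof of Proposition 2

Assume for now that $x\ge2b$ in the RIG case, so that $\varepsilon$ is bounded for both kernels. By (3), the Lemma with $\psi=\phi^2$ and $G(t)=t^{2q-3/2}f(ct)$ gives

$$\int K^2f=\frac{1}{c\sqrt\varepsilon}\Big\{\frac{f(c)}{2\sqrt\pi}+\frac\varepsilon2\int_{\mathbb R}z^2\phi^2(z)\,G''(\tau_z)\,dz\Big\}. \tag{5}$$

As $c$, $f$, $f'$ and $f''$ are bounded, $|G''(t)|\le C(t+1/t)^{7/2}$. By (1), $|G''(\tau_z)|\le C(2+\varepsilon z^2)^{7/2}$, so the integral on the right of (5) is $O(1)$. Proposition 1 gives $\int Kf=O(1)$. Therefore

$$n\,\mathrm{Var}[\hat f(x)]=\frac{f(c)}{2\sqrt\pi\,c\sqrt\varepsilon}+O\Big(1+\frac{\sqrt\varepsilon}{c}\Big). \tag{6}$$

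*1) IG kernel.* With $c=x$ and $\varepsilon=bx$, (6) is statement i). Substituting $x=(\kappa+o(1))b$ gives statement ii).

*2) RIG kernel, $x\geq 2b$.* Here $c\sqrt\varepsilon=\sqrt{bc}$ and $\sqrt\varepsilon/c=b^{1/2}c^{-3/2}$, with $x/2\le c\le x$. The mean value theorem gives $c^{-1/2}f(c)=x^{-1/2}f(x)+O(bx^{-3/2})$, so (6) yields statement i).

*3) RIG kernel, $x/b\to\kappa$.* Put $\gamma=x/b-1$. The definition of the kernel reads

$$b\,K(bt)=(2\pi t)^{-1/2}\exp\Big(\gamma-\frac t2-\frac{\gamma^2}{2t}\Big). \tag{7}$$

Hence $\int Kf=O(1)$, and

$$nb\,\mathrm{Var}[\hat f_{RIG}(x)]=\frac1{2\pi}\int_0^\infty e^{2\gamma-t-\gamma^2/t}f(bt)\,\frac{dt}t+O(b).$$

If $\kappa\ne1$, then $\gamma^2$ is eventually bounded away from zero. Dominated convergence gives the limit $V(\kappa)f(0)$, and $f(x)\to f(0)$. If $\kappa=1$ and $f(0)>0$, Fatou's lemma gives an infinite limit. If $f(0)=0$, then $f(bt)\le Cbt$ and the right side is $O(b)$. ∎

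This completes the proof of the bias and variance expansions.

**Remark (Sharpness of the RIG remainder).** Let $x\to0$ and $x/b\to\infty$. In (5) we then have $G''(\tau_z)\to-f(0)/4$. Using dominated convergence, $\int z^2\phi^2=1/(4\sqrt\pi)$ and $(x/c)^{1/2}=1+b/(2x)+o(b/x)$, we obtain

$$\int K_{RIG}^2f=\frac{1}{2\sqrt{\pi bx}}\Big\{f(x)+\frac7{16}\,\frac bx\,f(0)+o\Big(\frac bx\Big)\Big\}.$$

So if $f(0)>0$, the order $b^{1/2}x^{-3/2}$ in Proposition 2 i) is attained, and the remainder is not $o(n^{-1}b^{-1/2})$ when $x=O(b^{2/3})$. If $f(0)=0$, the inequality $f(u)\le Cu$ improves both the bound on $G''$ and the mean value bound in step 2) by a factor $x$. The RIG remainder then satisfies the same bound as the IG one.

### Proof of Proposition 3

Here $f$ is the original density, without cutoff.

*1) IG kernel.* Apply Propositions 1 and 2 i) with $I=[0,L]$, and integrate the squared bias and the variance. The variance remainder integrates to $O(n^{-1})$, and $x^{-3/2}f(x)$ is integrable at zero exactly when $f(0)=0$. This proves both claims on $[0,L]$.

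As $x\to\infty$, $K_{IG}(u)$ tends to $(bu^3)^{-1/2}\phi((bu)^{-1/2})>0$. So $\hat f_{IG}$ has a positive limit almost surely. Since $f$ is integrable, $\int_0^\infty(\hat f_{IG}-f)^2=\infty$.

*2) RIG kernel, $f(0)=0$.* By (S) and the Cauchy–Schwarz inequality, $\int_u^\infty|f''|\le Cu^{-5/2}$. Thus $f'$ has a limit at infinity, which is zero because $f$ is integrable, and $|f'(u)|\le Cu^{-5/2}$. It follows, whatever the value of $f(0)$, that $f$ and $f'$ are bounded and that $f$, $f'$ and $g''=2f'+uf''$ are square integrable.

Let $Mh(c)$ be the supremum of the averages of $|h|$ over bounded subintervals of $[0,\infty)$ containing $c$. By the maximal theorem of HARDY and LITTLEWOOD (1930), $Mh$ is square integrable whenever $h$ is.

Identity (4) holds without cutoff. In it, for $z\neq0$, $\frac12g''(c\tau_z)$ is the second divided difference of $g$ at $c/t_z$, $c$, $ct_z$. By the mean value theorem this equals $\{g'(v)-g'(w)\}/(ct_z-c/t_z)$ for some $v,w$ between the outer nodes, so its modulus is at most $Mg''(c)$. Since also $|f(c+b)-f(c)|\le b\,Mf'(c)$, we get

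$$b^{-1}\big|\mathrm{Bias}\{\hat f_{RIG}(c+b)\}\big|\le Mg''(c)+Mf'(c),\qquad c>0.$$

Proposition 1 and dominated convergence in $c$ now give

$$\int_b^\infty\mathrm{Bias}\{\hat f_{RIG}(x)\}^2dx=\frac{b^2}4\int_0^\infty(cf''(c))^2dc+o(b^2).$$

For $x\le b$, (7) and $f(u)\le Cu$ show that the bias is $O(b)$. These points contribute only $O(b^3)$.

For the variance, integrate first in $x$:

$$\sqrt b\int_0^\infty\Big(\int K^2f\Big)dx=\int_0^\infty\frac{f(u)}{\sqrt u}\int_{-\infty}^{(u+b)/\sqrt{bu}}\phi^2(z)\,dz\,du\longrightarrow\frac1{2\sqrt\pi}\int_0^\infty\frac{f(u)}{\sqrt u}\,du,$$

by dominated convergence. Finally $\int_0^\infty(\int Kf)^2dx=O(1)$, because $f$ and the bias are bounded in $L_2$. This proves i).

*3) RIG kernel, $f(0)>0$.* Take $x=\kappa b$ with $0<\kappa<1$. Then $\gamma<0$, so the function in (7) lies strictly below the chi-square density $(2\pi t)^{-1/2}e^{-t/2}$. By dominated convergence the bias has a strictly negative limit. Fatou's lemma in $\kappa$ shows that the squared bias integrates to at least $b/C$ over $(0,b)$ for large $n$.

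Proposition 2 i), applied on a compact interval of $(0,\infty)$ where $f>0$, shows that the integrated variance is at least $n^{-1}b^{-1/2}/C$. Since $b+n^{-1}b^{-1/2}\ge n^{-2/3}$, the last claim follows. ∎
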